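\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,booktabs}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1}\;}
\newcommand{\np}{\mathrm{NP}}

\title{\textbf{Simple Proofs That Bribery Can Get Harder\\ in Structured Approval Elections}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the complexity of bribery under multiwinner approval voting, for elections that must have an interval structure both before and after the bribery. Kusek, Bredereck, Faliszewski, Kaczmarczyk, and Knop proved that priced bribery by deleting approvals, which is easy for unrestricted elections, is $\np$-complete for candidate interval ones. We prove this theorem by a short reduction from \textsc{Vertex Cover}, in which all ballots are identical and all prices are $0$ or $1$. The same argument gives $\mathrm{W}[2]$-hardness with respect to the committee size. We also give shorter proofs of their three other complexity reversals.
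\end{abstract}

\section{Introduction}

We consider the problem of getting a preferred candidate into a winning committee by making cheap changes to approval ballots. The committee consists of the $k$ most approved candidates, and a change adds, deletes, or swaps a single approval. The computational study of bribery goes back to \citet{fhh}, and this model is due to \citet{fst}.

Our elections have one of two properties defined by \citet{el}. In a \emph{candidate interval} (CI) election each ballot is a contiguous part of an ordered list of candidates. In a \emph{voter interval} (VI) election the supporters of each candidate are a contiguous part of an ordered list of voters. Restrictions of this kind often make bribery easier \citep{bbhh}. However, the briber has to preserve the structure, so an easy problem may also become hard. \citet{ml} found such a \emph{complexity reversal} for weighted ordinal elections, and \citet{kusek} found several for approval elections. The headline one says that priced bribery by deleting approvals is $\np$-complete in the CI domain. Their proof reduces from a restricted exact cover problem and uses four kinds of candidates, two kinds of voters, infinite prices, and a pair of inequalities that force the cover to be exact. Our proof is a formal version of the next example.

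\begin{example}\label{ex:hotel}
Following \citet{kusek}, think of the candidates as days and of the ballots as hotel bookings. Every guest has booked the whole season, but cares only about two concerts. Concerts take place every $h$ days. It turns out that the hotel can host guests on at most $h$ days, so the bookings must be shortened. An uninterrupted stay that includes two concerts lasts at least $h+1$ days, so each guest misses a concert. We can avoid having a guest miss both exactly if some $h$ concerts meet every guest's pair. This is the \textsc{Vertex Cover} problem.
\end{example}

\myparagraph{Our Contribution.}
We reprove the four complexity reversals of \citet{kusek} at full strength, using only the $\np$-hardness of \textsc{Vertex Cover} (see Table~\ref{tab:results}).
\begin{enumerate}
\item Our main contribution is the proof for priced deletions in CI elections. It has one voter per edge and no other voters, and the only question it asks about a score is whether it is zero. It also shows $\mathrm{W}[2]$-hardness with respect to the committee size.
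\item For unit-price swaps in CI elections, we streamline the original reduction, so that it needs neither cubic graphs nor an exact account of how the budget is spent.
\item For priced swaps in single-winner VI elections, we give a different reduction, with budget zero.
\item For destructive bribery by priced additions in CI elections, we also give a reduction with budget zero. Like the original one, it uses empty ballots.
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{l|ll|ll}
\toprule
 & \multicolumn{2}{c|}{\citet{kusek}} & \multicolumn{2}{c}{This paper}\\
Problem & Result & Reduction from & Result & Hard even with\\
\midrule
Priced deletions, CI & Thm.~4 & \textsc{RX3C} & Thm.~\ref{thm:del} & identical ballots\\
Unit-price swaps, CI & Thm.~7 & \textsc{Cubic Ind.\ Set} & Thm.~\ref{thm:swapci} & \\
Priced swaps, VI, $k=1$ & Thm.~8 & \textsc{RX3C} & Thm.~\ref{thm:swapvi} & budget zero\\
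Destr.\ priced additions, CI & Thm.~11 & \textsc{RX3C} & Thm.~\ref{thm:destr} & budget zero\\
\bottomrule
\end{tabular}
\caption{The four reversals (\textsc{RX3C} is \textsc{Restricted Exact Cover by 3-Sets}). For unrestricted elections these problems are in $\mathrm{P}$; see \citet{fst} for the first two, \citet{fal} for the third, and \citet[Thm.~9]{kusek} for the last.}
\label{tab:results}
\end{table}

\myparagraph{Relation to Earlier Proofs.}
The only earlier proofs that we know of are those of \citet{kusek}, and we owe several ideas to them. Their proof for deletions already separates two priced approvals by many free ones, so that a voter cannot keep both. Our simplification is to give the preferred candidate score zero and to space the priced candidates evenly. The committee size then bounds the size of the cover directly. The sliding edge ballots and the padding in Theorem~\ref{thm:swapci} are theirs, and Theorem~\ref{thm:destr} transfers to additions a gadget that they use for destructive swaps. The proof of Theorem~\ref{thm:swapvi} treats a VI election as a coloring of a path in which each color is contiguous. \citet{ms} proved $\np$-hardness of a related problem on such \emph{convex} colorings, but we do not use their result.

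\section{Preliminaries}

For integers $a\le b$, let $[a,b]=\{a,a+1,\ldots,b\}$. We abbreviate $[1,b]$ to $[b]$.

\myparagraph{Approval Elections.}
An election has a set $C$ of candidates and a list of voters, each with a \emph{ballot}, the set of candidates that this voter approves. The \emph{score} of a candidate is the number of ballots that contain it. One candidate \emph{beats} another if its score is strictly higher. Under the rule AV with committee size $k$, the winning committees are the size-$k$ subsets of $C$ with maximum total score. We say that a candidate \emph{wins} if it belongs to some winning committee. Thus a candidate wins if and only if at most $k-1$ candidates beat it.

\myparagraph{Structured Elections.}
An election is CI for a given order of the candidates, the \emph{axis}, if every ballot is an interval in this order. It is VI for a given order of the voters if the supporters of every candidate form an interval. The empty set counts as an interval. Whenever our candidates are integers, the axis is their natural order.

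\myparagraph{Bribery Problems.}
Let \textsc{Op} be \textsc{AddApprovals}, \textsc{DelApprovals}, or \textsc{SwapApprovals}. An operation of this type changes one ballot by, respectively, inserting a candidate, removing a candidate, or replacing an approved candidate with an unapproved one. An instance of \textsc{AV-Op-CI-Bribery} consists of a CI election with its axis, a committee size $k$, a candidate $p$, and a budget $B\ge0$. The question is whether there is a set of at most $B$ operations after which $p$ wins and the election is CI for the same axis. A dollar sign marks the priced variant, where each operation has its own nonnegative price and $B$ bounds the total price. The VI variants are analogous, with the voter order in place of the axis. In the \emph{destructive} variants, the goal is that a given candidate $d$ does not win.

By a \emph{bribery} we mean a set of operations that respects the budget and results in an election with the required structure. All our problems are in $\np$, because there are polynomially many operations and we can guess and check a bribery. Hence we only prove hardness. Appendix~\ref{app:models} covers the other convention for ties.

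\myparagraph{Computational Problems.}
We use the following $\np$-complete problem \citep{karp}.

\begin{definition}
An instance of \textsc{Vertex Cover} is a graph $G$ and an integer $h$. The question is whether $G$ has a \emph{cover}, i.e., a set of vertices that meets every edge, of size at most $h$.
\end{definition}

Throughout the paper, $G$ has vertex set $[n]$ and $m$ edges. We exclude trivial instances by assuming that $m\ge1$ and $1\le h<n$. All our constructions clearly take polynomial time.

\section{Deleting Approvals}

If nobody approves $p$, then $p$ wins exactly if at most $k-1$ candidates retain any approvals. This is the limit on the number of hotel days from Example~\ref{ex:hotel}.

\begin{theorem}\label{thm:del}
\textsc{AV-\$DelApprovals-CI-Bribery} is $\np$-complete, even if all ballots are identical and all prices are $0$ or $1$.
\end{theorem}

\begin{proof}
Let $(G,h)$ be an instance of \textsc{Vertex Cover}. We take $C=[0,nh]$ and $p=0$; candidate $ih$ represents vertex $i$. For each edge $\{i,j\}$ there is one voter, with ballot $[1,nh]$. Deleting this voter's approval for $ih$ or for $jh$ costs $1$, and all other deletions are free. We set $k=h+1$ and $B=m$. As $p$ has score zero, $p$ wins if and only if at most $h$ candidates have positive scores.

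Suppose that $S$ is a cover of size at most $h$. Each voter keeps a single approval, for a candidate that represents an endpoint of its edge in $S$. The ballots are intervals, each voter costs $1$, and at most $h$ candidates have positive scores. So $p$ wins.

Conversely, suppose that $p$ wins after some bribery. Let $S$ consist of the vertices whose candidates have positive scores, so $|S|\le h$. No voter keeps both priced approvals, because an interval that contains two multiples of $h$ has more than $h$ members. Thus each of the $m$ voters costs at least $1$ and, as $B=m$, exactly $1$. Hence each voter keeps one priced approval, which means that $S$ is a cover.
\end{proof}

The proof does not depend on edges having two elements. In \textsc{Hitting Set} we are given a family of nonempty subsets of $[n]$ and we ask for at most $h$ elements that meet all of them. This problem is $\mathrm{W}[2]$-hard with respect to $h$ \citep{cygan}.

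\begin{corollary}
\textsc{AV-\$DelApprovals-CI-Bribery} is $\mathrm{W}[2]$-hard with respect to the committee size, even if all ballots are identical and all prices are $0$ or $1$.
\end{corollary}

\begin{proof}
Use the same construction with one voter for each set $e$ of the family, with price $1$ for each candidate $ih$ such that $i\in e$, and with $B=\sum_e(|e|-1)$. A hitting set gives a bribery of cost $B$ as before. Conversely, if $p$ wins then each voter keeps at most one priced approval, and the budget forces each to keep exactly one. These approvals give a hitting set of size at most $h$. The new parameter is $k=h+1$.
\end{proof}

\section{Swapping Approvals}

\subsection{Candidate Interval Elections}

Swaps preserve the size of a ballot, so in a CI election they can only slide it along the axis. A long ballot that slides by a few positions loses one of its two ends and keeps the other. We read off the cover from the ends that are kept.

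\begin{theorem}\label{thm:swapci}
\textsc{AV-SwapApprovals-CI-Bribery} is $\np$-complete.
\end{theorem}

\begin{proof}
Let $(G,h)$ be an instance of \textsc{Vertex Cover}. By adding two vertices, we may assume that vertices $1$ and $n$ are isolated. Put $t=m+1$ and $s=3m+1$. We take $C=[(n+2)t]$ and $p=(n+2)t$. Candidate $it$ represents vertex $i\in[n]$, and $F$ denotes the set of all other candidates in $[t,nt]$. The voters are as follows:
\begin{enumerate}
\item For each edge $\{i,j\}$ with $i<j$, there is an \emph{edge voter} with ballot $[it,jt]$.
\item For each vertex $i$, there are $s-q_i$ \emph{padding voters} with ballot $[it-m,it+m]$. Here $q_i\le m$ is the number of edges $\{a,b\}$ that \emph{pass over} $i$, i.e., satisfy $a<i<b$.
\item There are $s$ voters with ballot $\{p\}$.
\end{enumerate}
We set $k=|F|+h+1$ and $B=m$. Note that candidate $it$ has score $s+\deg(i)$.

Suppose that $S$ is a cover of size at most $h$. Using one swap per edge, we slide each edge ballot $[it,jt]$ by one position, to the left if $i\in S$ and to the right otherwise. The retained end always represents a vertex of $S$, and the moved approval goes to $F$. Now the vertices outside $S$ have candidates with score $s$, as does $p$, and all candidates outside $[t,nt]$ have score at most $s$. So at most $|F|+h$ candidates beat $p$, and $p$ wins.

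Conversely, consider any bribery. Edge and padding ballots have more than $m$ members, so $m$ swaps move each of them by at most $m$ positions. After the bribery:
\begin{enumerate}
\item[(a)] The score of $p$ is at most $s$, since none of these ballots reaches beyond $nt+2m<p$.
\item[(b)] Each member of $F$ has score at least $2(s-m)-m>s$, since it was approved by the padding voters of two vertices and lost at most $m$ approvals.
\item[(c)] Each edge has an endpoint $i$ such that $it$ has score above $s$. Indeed, its edge voter retains one of the two original ends, say $it$, because they are more than $m$ positions apart. This candidate also retains the $s$ approvals from its padding voters and from the edges that pass over $i$.
\end{enumerate}
If $p$ wins, then by (a) at most $|F|+h$ candidates have score above $s$. By (b), at most $h$ of them represent vertices, and by (c) these vertices form a cover.
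\end{proof}

\begin{remark}
\citet{kusek} also consider charging $r$ for sliding a ballot by $r$ positions, even if it has fewer than $r$ members. Our proof covers this model too. Slides by one position cost the same as before, and no slide becomes cheaper.
\end{remark}

\subsection{Voter Interval Elections}

In a VI election, a voter who does not approve a candidate confines that candidate's supporters to one side. We use such voters to split the election into blocks, one per vertex.

\begin{theorem}\label{thm:swapvi}
\textsc{AV-\$SwapApprovals-VI-Bribery} is $\np$-complete, even if $k=1$, $B=0$, and all prices are $0$ or $1$.
\end{theorem}

\begin{proof}
Let $(G,h)$ be an instance of \textsc{Vertex Cover}. The candidates are $p$, a rival $d$, the vertices and the edges of $G$, and $h$ \emph{selectors}. For $i=1,\ldots,n$ in turn, we list the following voters, each with ballot $\{d\}$:
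\begin{enumerate}
\item The \emph{block} of $i$, with one voter $v(i,e)$ for each edge $e$ incident to $i$. This voter can swap $d$ for $e$, or for any selector, at price $0$.
\item The \emph{separator} of $i$, who can swap $d$ for $i$ at price $0$.
\end{enumerate}
The list ends with $m$ voters with ballot $\{p,d\}$, and the election is VI for this order. All other swaps cost $1$. We set $k=1$ and $B=0$. After any bribery, $p$ has score $m$ and the last $m$ voters approve $d$.

Suppose that $S$ is a cover of size at most $h$, and give each vertex of $S$ its own selector. Voter $v(i,e)$ swaps $d$ for the selector of $i$ if $i\in S$, and for $e$ otherwise. Each separator makes its free swap. Now each vertex has one supporter, and each edge has at most one because $S$ is a cover. Each selector is approved by a single block or by nobody, and $p$ and $d$ are approved by the last $m$ voters. So the election is VI, no score exceeds $m$, and $p$ wins.

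Conversely, suppose that $p$ wins after some bribery. Then $d$ has score at most $m$, so all voters but the last $m$ have given up $d$. Separators approve neither edges nor selectors, so by the VI property each edge and each selector is approved in at most one block. Let $S$ consist of the vertices in whose blocks a selector is approved; then $|S|\le h$. For an edge $e=\{i,j\}$, at most one of $v(i,e)$ and $v(j,e)$ approves $e$, so at least one approves a selector. Hence $S$ is a cover.
\end{proof}

\section{Destructive Bribery}

The last reversal concerns keeping a candidate out of all winning committees by adding approvals. This time the committee is filled with the vertices outside a cover.

\begin{theorem}\label{thm:destr}
The destructive variant of \textsc{AV-\$AddApprovals-CI-Bribery}, with empty ballots allowed, is $\np$-complete, even if $B=0$ and all prices are $0$ or $1$.
\end{theorem}

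\begin{proof}
Let $(G,h)$ be an instance of \textsc{Vertex Cover}. We take $C=[0,2n]$ and $d=0$. There are $m$ voters with ballot $\{d\}$ and, for each vertex $i$, there are $m+1-\deg(i)$ voters with ballot $\{2i\}$. For each edge $\{i,j\}$ there is a voter with an empty ballot, to which we can add $2i$ and $2j$ for free. All other additions cost $1$. We set $k=n-h$ and $B=0$.

An edge voter cannot receive both free candidates, because an odd candidate lies between them. So a bribery amounts to assigning each edge to at most one of its endpoints. The candidates that beat $d$ are then exactly the candidates $2i$ such that $i$ is assigned all its incident edges. We can achieve this for all vertices of a set $T$ if and only if no edge has both endpoints in $T$, i.e., if and only if $[n]\setminus T$ is a cover. Hence we can make at least $n-h$ candidates beat $d$ if and only if there is a cover of size at most $h$.
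\end{proof}

\section{Summary}

We have derived the four complexity reversals of \citet{kusek} directly from \textsc{Vertex Cover}. In each case, the interval structure prevents an edge from being used at both of its endpoints. For priced deletions this observation is nearly the whole proof, and it also yields $\mathrm{W}[2]$-hardness with respect to the committee size. Our reductions do not settle the two constructive unit-price cases that \citet{kusek} left open, namely deletions in CI elections and swaps in VI elections.

\appendix
\section{Other Winning Models}\label{app:models}

\citet{kusek} also state their results for the opposite treatment of ties. One extra voter adapts each of our reductions to it.

\subsection{Constructive}

Suppose that $p$ has to belong to all winning committees, i.e., that at most $k-1$ other candidates may have a score at least that of $p$. Let $s$ be the initial score of $p$ in the proof of Theorem~\ref{thm:del}, \ref{thm:swapci}, or~\ref{thm:swapvi} (so $s$ is $0$, $3m+1$, or $m$). Each of these proofs shows two facts. First, no bribery raises the score of $p$ above $s$. Second, a cover of size at most $h$ exists if and only if some bribery leaves at most $k-1$ candidates with score above $s$. The bribery built from a cover leaves the score of $p$ equal to $s$.

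We append a voter with ballot $\{p\}$ and unit prices (so in Theorem~\ref{thm:del} all ballots but one are now identical). The bribery built from a cover succeeds in the new model, as $p$ has score $s+1$. Conversely, take a successful bribery of the new instance. By the first fact, $p$ ends with score at most $s+1$, so at most $k-1$ other candidates have score above $s$. Discarding the new voter gives a bribery of the original instance with at most $k-1$ scores above $s$, and the second fact yields a cover.

\subsection{Destructive}

Suppose that $d$ only has to be missing from some winning committee, i.e., that at least $k$ other candidates must have a score at least that of $d$. In the proof of Theorem~\ref{thm:destr} we use $m+1$ voters with ballot $\{d\}$ instead of $m$. The goal is then, as before, that $k$ other candidates reach score $m+1$, so the same argument applies.

\end{document}
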